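# A SHORT PROOF OF CONDITIONAL COVERAGE FOR CONFIDENCE-BAND AMBIGUITY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust Bayesian Experimental Design (BED) protects against a misspecified likelihood only if its ambiguity set contains the true Data Generating Process (DGP). Anonymous (2026) states a conditional coverage theorem to this effect for kernel-weighted confidence bands, and derives it through four lemmas, a corollary, and the inequalities of McDiarmid and Bernstein. We give a proof of about one page whose only probabilistic tools are Markov's inequality and the union bound. The main step is to multiply out the random denominator of the kernel weights, which then never has to be estimated. We keep the assumptions and the calibration of the original proof. The conclusion is stronger: coverage tends to one, uniformly in the bandwidth, the number of bins and the calibration level. We also show that the bootstrap calibration, which the original paper describes but does not use in its proof, is not sufficient on its own.

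## 1 INTRODUCTION

Bayesian Experimental Design selects experiments using a probabilistic model of their outcomes. When that model may be wrong, the experimenter can instead optimise against the least favourable member of an ambiguity set. Anonymous (2026), referred to below as the DR-BED paper, builds this set from lower and upper confidence bands for the outcome density. Its main result, Theorem 3.1, says that with enough samples the set contains the true DGP with probability at least $1-\alpha$.

The bands are computed from a kernel-weighted empirical distribution function, which is a ratio of two random sums. The original proof bounds the denominator with Bernstein's inequality and deduces bounds on the weights. It then applies McDiarmid's inequality conditionally on the designs and combines the two events. This suggests a question:

*Can coverage be proved without estimating the denominator at all?*

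It can. A weighted average $\sum_i K_i\xi_i/\sum_i K_i$ is at least $\eta$ exactly when the single sum $\sum_i K_i(\xi_i-\eta)$ is nonnegative. The negative drift and the second moment of each summand are both controlled by $K_i$, so a second-order bound on the exponential function suffices.

This paper makes three contributions:

- **A short, self-contained proof.** One tail bound and one averaging argument give the coverage theorem. The tail bound also handles the dependence of the bin endpoints on the data, which the original proof does not address.
- **A stronger conclusion.** The required sample size does not depend on the bandwidth, the number of bins or the calibration level. For a positive kernel and a fixed bandwidth, the proof also covers adaptively chosen designs.
- **A clarification of the statement.** The DR-BED paper introduces its bin-mass bounds through a bootstrap, but its proof sets them by an explicit formula. We prove the theorem for that formula. Read with the bootstrap bounds alone, the theorem is false, and we give a counterexample.

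**Related work** Linear-programming bands for unimodal densities, and the reduction to step functions, are due to Hengartner & Stark (1995). Chen et al. (2022) used these bands as ambiguity sets. Multiplying out a random denominator is a classical device (Fieller, 1954; de la Peña, 1999), and our grid is the one in the usual proof of the Glivenko–Cantelli theorem. Our contribution is to show that these elementary steps suffice for the coverage theorem. Appendix A.1 compares other routes.

## 2 SEQUENTIAL BAYESIAN EXPERIMENTAL DESIGN

An experimenter collects $N$ pairs $(\boldsymbol d_i,y_i)$, with designs in a compact set $\mathscr D\subset\mathbb R^k$ and outcomes in $[a,b]$. Let $\mathscr H_i$ denote the first $i$ pairs. Given $\mathscr H_{i-1}$ and $\boldsymbol d_i$, the outcome $y_i$ has density $\tilde q(\cdot\mid\boldsymbol d_i)$ and cumulative distribution function (CDF) $\tilde Q(\cdot\mid\boldsymbol d_i)$. The prior, the assumed likelihood and the utility play no part in coverage.

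Throughout, we fix a target design $\boldsymbol d$ and write $q=\tilde q(\cdot\mid\boldsymbol d)$ and $Q=\tilde Q(\cdot\mid\boldsymbol d)$.

## 3 COVERAGE IN THE DISTRIBUTIONALLY ROBUST BED FRAMEWORK

### 3.1 Ambiguity Set Construction

Assumptions 1, 2 and 4 carry the same numbers in the DR-BED paper. Assumption 3 collects the shape information from its Section 3.1 and Lemma 4.

**Assumption 1 (Kernel).** The kernel $\mathcal K(v)=\kappa(\|v\|)$ is a probability density on $\mathbb R^k$. The function $\kappa:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\kappa(t)=O(e^{-t^r})$ for some $r>0$.

**Assumption 2 (Hölder continuity).** For some $L>0$ and $\gamma\in(0,1]$, we have $|\tilde q(y\mid v)-\tilde q(y\mid v')|\le L\|v-v'\|^\gamma$ for all $y\in[a,b]$ and $v,v'\in\mathscr D$. We write $\Lambda=L(b-a)$.

**Assumption 3 (Shape).** For known $\mu$ and $\mathcal U$, the density $q$ is nondecreasing on $[a,\mu]$, nonincreasing on $[\mu,b]$, and at most $\mathcal U$.

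**Assumption 4 (Design density).** The pairs $(\boldsymbol d_i,y_i)$ are i.i.d. On the ball of radius $h_0>0$ around $\boldsymbol d$, the design density lies between $f_{\min}>0$ and $f_{\max}<\infty$.

**Weights and bins** The bandwidth $h$ may depend on $N$. It lies in $(0,\bar h]$, where $\bar h$ is any fixed number. Put

$$K_i=\frac{\kappa(\|\boldsymbol d_i-\boldsymbol d\|/h)}{\kappa(0)}\in[0,1],\qquad w_i=\frac{K_i}{\sum_jK_j},\qquad \widehat F(x)=\sum_{i=1}^Nw_i\mathbb 1_{\{y_i\le x\}}.$$

If every $K_i$ vanishes, any weights may be used, for example $w_i=1/N$. Let $t_0=a$. For $m=1,\dots,M$, let $t_m$ be the largest point of $\{a,y_1,\dots,y_N\}$ at which $\widehat F\le m/M$. The true and empirical bin masses are

$$\Delta_m=Q(t_m)-Q(t_{m-1}),\qquad \widehat\Delta_m=\widehat F(t_m)-\widehat F(t_{m-1}).$$

**Definition 3.1: Calibration**

Let $\alpha_1\in(0,1)$. Bounds $c_m^\pm$ are *calibrated at level $\alpha_1$* if $c_m^-\le\widehat\Delta_m-\delta$ and $c_m^+\ge\widehat\Delta_m+\delta$ for all $m$, where

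$$\delta=2\sqrt{\frac{\log(2(M+1)/\alpha_1)}{Nh^{2k}f_{\min}}}+2\Lambda h^\gamma+2R,\qquad R=\Lambda\sum_{i:\,\|\boldsymbol d_i-\boldsymbol d\|>h}w_i\|\boldsymbol d_i-\boldsymbol d\|^\gamma. \tag{1}$$

The choice $c_m^\pm=\widehat\Delta_m\pm\delta$ is the one made in the original proof, in Equation 83 and after Equation 86. The term $R$ is the remainder that its Equation 35 abbreviates to $O(h^\gamma)$. It vanishes for kernels supported in the unit ball. Appendix A.3 shows that a deterministic multiple of $h^\gamma$ can be used in its place.

Definition 3.1 also admits wider bounds, such as one pair $c^\pm$ common to all bins. In particular, it admits any bootstrap pair that has been widened to meet these inequalities. Appendix A.4 shows that the widening cannot be omitted.

**Optimisation of confidence bands** For $y\in(a,b)$ with $y\ne\mu$, let $z_1<\dots<z_n$ be the distinct values among $a,b,\mu,y,t_1,\dots,t_M$, and write $y=z_s$. Call $\boldsymbol\beta\in[0,\mathcal U]^{n-1}$ *feasible* if the step function with height $\beta_j$ on $[z_j,z_{j+1})$

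- is nondecreasing to the left of $\mu$ and nonincreasing to the right of $\mu$,
- integrates to one, and
- has mass in $[c_m^-,c_m^+]$ on $[t_{m-1},t_m]$, for $m=2,\dots,M$.

Optimising over feasible vectors gives

$$\big(\tilde l(y),\tilde u(y)\big)=\begin{cases}(\min\beta_{s-1},\ \max\beta_s),&y<\mu,\\ (\min\beta_s,\ \max\beta_{s-1}),&y>\mu.\end{cases} \tag{2}$$

The bands are $l=\max\{0,\tilde l-Lh^\gamma\}$ and $u=\tilde u+Lh^\gamma$. At the three points $a,\mu,b$, which carry no probability, we set $l=0$ and $u=\mathcal U$. The ambiguity set $\mathscr Q$ consists of the densities lying between $l$ and $u$ on all of $[a,b]$. It is empty if the programmes are infeasible.

### 3.2 Coverage Guarantee

**Theorem 3.1: Conditional Coverage**

Let Assumptions 1–4 hold, and let the bin-mass bounds be calibrated at level $\alpha_1$. There are constants $C_1,C_2>0$, independent of $N$, $h$, $M$ and $\alpha_1$, such that

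$$\mathbb P\big(\tilde q(\cdot\mid\boldsymbol d)\in\mathscr Q\big)\ \ge\ 1-C_1\sqrt N\,e^{-C_2N^{1/4}}. \tag{3}$$

In particular, for every $\alpha\in(0,1)$, the coverage is at least $1-\alpha$ once $N$ is sufficiently large.

The last sentence, restricted to $\alpha>\alpha_1$, is Theorem 3.1 of the DR-BED paper with the calibration used in its proof. Our proof is in Appendix A.2. The event on which it establishes coverage involves neither $M$ nor $\alpha_1$, so both may be chosen after seeing the data.

## 4 CONCLUSION

Conditional coverage follows from one exponential moment bound, a grid of true quantiles, and the observation that cell averages of the true density are feasible. The proof needs no estimate of the realised kernel sum or of the largest weight, and no description of the optimal solutions of the linear programmes.

The result has limitations. As in the original theorem, the target design is fixed, and we make no claim of coverage at all designs simultaneously. The constants in (3) are not optimised. Our sample size depends on $L$, unlike the condition in Equations 88–89 of the original proof; Appendix A.4 shows that some such dependence is necessary under the stated assumptions. Finally, we do not study whether the bootstrap alone is valid when the bandwidth shrinks fast enough.

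## A APPENDIX

### A.1 Related works

**Shape-restricted bands.** Hengartner & Stark (1995) and Chen et al. (2022) treat an unweighted sample from a single density. There the true bin masses are sums of uniform spacings, so their law is known and can be simulated exactly. That argument is unavailable when the observations come from different designs. We know of no earlier proof of the kernel-weighted theorem other than the one in the DR-BED paper.

**Weighted empirical distribution functions.** Conrad et al. (2026) control a kernel-weighted CDF, for compactly supported kernels, through an expected supremum and a concentration inequality for suprema. Pournaderi (2026) treats importance weights using a maximal inequality, Bousquet's inequality and a separate bound on the denominator. Zhou et al. (2026) apply the Dvoretzky–Kiefer–Wolfowitz inequality to the observations in a ball. These deeper tools avoid the factor $1/\eta$ in Lemma 1 below, but Theorem 3.1 does not need that saving.

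The closest method to ours is that of Mineiro & Howard (2023), who combine exponential supermartingales, a grid and monotonicity. Hultberg et al. (2026) refine it with a data-driven grid. Their averages are normalised by the sample size rather than by a kernel sum. Large deviations of Nadaraya–Watson estimators were studied by Louani (1999).

### A.2 Proof for coverage theorem

The proof uses two lemmas. Lemma 1 shows that $\widehat F$ is uniformly close to $Q$, which places every true bin mass within its bounds. Lemma 2 shows that the bands then contain $q$. Write

$$B=\Lambda\sum_{i=1}^Nw_i\|\boldsymbol d_i-\boldsymbol d\|^\gamma,\qquad\text{so that}\qquad B\le\Lambda h^\gamma+R. \tag{4}$$

**Lemma 1 (Uniform accuracy of the weighted CDF).** *Let Assumption 2 hold, and let $p>0$ be a number with $\mathbb E[K_i\mid\mathscr H_{i-1}]\ge p$ for all $i$. Then for every $\eta>0$,*

$$\mathbb P\Big(\sup_x|\widehat F(x)-Q(x)|>2\eta+B/2\Big)\le\frac2\eta\,e^{-Np\eta^2/2}.$$

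*Proof.* Assume $\eta\le1/2$, since otherwise the event is empty. Fix $x\in[a,b]$ and a sign, and put

$$\xi_i=\pm\big(\mathbb 1_{\{y_i\le x\}}-\tilde Q(x\mid\boldsymbol d_i)\big),\qquad Z_i=K_i(\xi_i-\eta)\le1.$$

Given $\mathscr H_{i-1}$ and $\boldsymbol d_i$, the variable $\xi_i$ has mean zero and variance at most $1/4$. So $Z_i$ has conditional mean $-\eta K_i$ and conditional second moment at most $K_i^2(1/4+\eta^2)\le K_i/2$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\mathbb E\big[e^{\eta Z_i}\mid\mathscr H_{i-1}\big]\le1-\tfrac12\eta^2\,\mathbb E[K_i\mid\mathscr H_{i-1}]\le e^{-p\eta^2/2}.$$

Multiplying the inequality $\sum_iw_i\xi_i\ge\eta$ by $\sum_jK_j$ gives $\sum_iZ_i\ge0$. By Markov's inequality and successive conditioning,

$$\mathbb P\Big(\sum_iw_i\xi_i\ge\eta\Big)\le\mathbb E\,e^{\eta\sum_iZ_i}\le e^{-Np\eta^2/2}. \tag{5}$$

Integrating Assumption 2 over the shorter of $[a,x]$ and $[x,b]$ gives $|\tilde Q(x\mid\boldsymbol d_i)-Q(x)|\le\frac12\Lambda\|\boldsymbol d_i-\boldsymbol d\|^\gamma$. Together with (5) for both signs, this shows that

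$$|\widehat F(x)-Q(x)|\le\eta+B/2 \tag{6}$$

except with probability at most $2e^{-Np\eta^2/2}$.

Let $J=\lceil1/\eta\rceil$. Since $Q$ is continuous, there are nonrandom points $a=x_0<\dots<x_J=b$ with $Q(x_j)=j/J$. At $a$ and $b$, (6) holds almost surely. Take a union bound over the remaining $J-1<1/\eta$ points. If (6) holds at every $x_j$, then for $x\in[x_{j-1},x_j]$,

$$\widehat F(x)\le\widehat F(x_j)\le Q(x_j)+\eta+B/2\le Q(x)+2\eta+B/2.$$

The lower bound follows in the same way from $x_{j-1}$. □

**Lemma 2 (Cell averages are feasible).** *Let Assumption 3 hold. If $c_m^-\le\Delta_m\le c_m^+$ for all $m$, then $q\in\mathscr Q$.*

*Proof.* At $a$, $\mu$ and $b$ the bands contain $q$ by definition. Fix any other $y$, and let $\beta_j$ be the average of $q$ over the cell $[z_j,z_{j+1}]$. These averages lie in $[0,\mathcal U]$. They inherit the monotonicity of $q$ on each side of $\mu$, because $\mu$ is a cell endpoint. They preserve the total mass and every bin mass, because each bin is a union of cells. Hence $\boldsymbol\beta$ is feasible.

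Monotonicity also gives $\beta_{s-1}\le q(y)\le\beta_s$ if $y<\mu$, and $\beta_s\le q(y)\le\beta_{s-1}$ if $y>\mu$. By (2), $l(y)\le\tilde l(y)\le q(y)\le\tilde u(y)\le u(y)$. □

**Proof of Theorem 3.1.** By Assumption 4 and a change of variables,

$$\mathbb E[K_i\mid\mathscr H_{i-1}]\ge p:=c_0h^k,\qquad c_0=\frac{f_{\min}}{\kappa(0)}\int_{\|v\|\le h_0/\bar h}\mathcal K(v)\,dv. \tag{7}$$

Here $c_0>0$, because a radially nonincreasing density is positive near the origin. Define $\eta$ by

$$4\eta=(Nh^{2k}f_{\min})^{-1/2}+\Lambda h^\gamma.$$

The logarithm in (1) exceeds one, so (4) gives $4\eta+B\le\delta$. Outside the event in Lemma 1, every bin therefore satisfies

$$|\Delta_m-\widehat\Delta_m|\le2\sup_x|\widehat F(x)-Q(x)|\le4\eta+B\le\delta,$$

and Lemma 2 applies. Thus

$$\mathbb P(q\notin\mathscr Q)\le\frac2\eta\,e^{-Np\eta^2/2}. \tag{8}$$

It remains to remove $h$ from this bound. We have $2/\eta\le8\bar h^k\sqrt{Nf_{\min}}$ and

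$$Np\eta^2\ge\frac{c_0}{16}\Big(\frac{h^{-k}}{f_{\min}}+\Lambda^2Nh^{k+2\gamma}\Big).$$

If $h^k\le N^{-1/4}$, then $h^{-k}\ge N^{1/4}$. Otherwise $Nh^{k+2\gamma}\ge N^{1/4}$, since $k+2\gamma\le3k$. This proves (3) with $C_1=8\bar h^k\sqrt{f_{\min}}$ and $C_2=\frac{c_0}{32}\min\{1/f_{\min},\Lambda^2\}$. □

The proof is now complete. The rest of the appendix concerns variants of the statement.

**Remark (Adaptive designs).** Suppose that $\kappa$ is positive everywhere, as for the Gaussian kernel, and that $h$ is fixed. Then $K_i\ge p:=\kappa(\operatorname{diam}(\mathscr D)/h)/\kappa(0)$ under any rule for selecting designs. Taking $\eta=\Lambda h^\gamma/4$, the same argument gives (8) without Assumption 4, even if the first term of (1) is omitted. Coverage again tends to one. In this setting $R$ is computed from the realised designs and need not be small.

### A.3 Size of the remainder

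The original proof asserts that $R=O(h^\gamma)$. Since $R\le B$, the following result justifies this in probability. It also covers the reading in which $O(h^\gamma)$ stands for a deterministic term.

**Proposition A.1: Deterministic Remainder**

Under Assumptions 1–4 there are constants $A$ and $C_3$, independent of $N$ and $h$, such that $\mathbb P(B>A\Lambda h^\gamma)\le C_3/(Nh^k)$. Theorem 3.1 remains valid with $A\Lambda h^\gamma$ in place of $R$, after subtracting $C_3\sqrt{f_{\min}/N}$ from the right side of (3).

*Proof.* Put $V_i=\|\boldsymbol d_i-\boldsymbol d\|/h$ and $\psi(t)=(1+t^\gamma)^2\kappa(t)/\kappa(0)$. Splitting at $V_i=h_0/h$ gives

$$\mathbb E\,\psi(V_i)\le f_{\max}h^k\int\psi(\|v\|)\,dv+(h/h_0)^k\sup_{t>0}t^k\psi(t)=:C_0h^k,$$

and $C_0$ is finite by Assumption 1. Let $A=\max\{1,(C_0+1)/c_0\}$ and $W_i=K_i(V_i^\gamma-A)$. By this bound and (7), the i.i.d. variables $W_i$ satisfy $\mathbb EW_i\le-h^k$ and $\mathbb EW_i^2\le A^2C_0h^k$. The event $B>A\Lambda h^\gamma$ implies $\sum_iW_i\ge0$, so Chebyshev's inequality gives the first claim with $C_3=A^2C_0$.

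For the second claim, suppose first that $Nh^{2k}f_{\min}\le1$. Then $\delta>1$ and Lemma 2 always applies. Otherwise $1/(Nh^k)\le\sqrt{f_{\min}/N}$. The proof of Theorem 3.1 uses $R$ only through $4\eta+B\le\delta$, and this inequality still holds when $B\le A\Lambda h^\gamma$. □

### A.4 Limits of the statement

In both examples the designs are i.i.d. uniform on $[-1,1]$, the target design is $0$, the outcomes lie in $[0,1]$, and $\gamma=\mu=1$.

**Bootstrap bounds alone do not give coverage.** Let $X_i$ be independent standard exponential variables, and let $\tilde\Delta_m$ be the share of $\sum_iw_iX_i$ contributed by bin $m$. Definition 3.1 of the DR-BED paper asks for an interval $[c^-,c^+]$ that contains every $\tilde\Delta_m$ with probability at least $1-\alpha_1$, given the data. Take

$$\tilde q(y\mid v)=2(1-|v|)\,y+2|v|\,(1-y),\qquad L=\mathcal U=2,\qquad M=4,\qquad h=1/100,$$

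and let $\mathcal K$ be uniform on $[-100,100]$. Assumptions 1–4 hold, and $q(y)=2y$. All weights equal $1/N$ and the pooled outcomes are uniform. Hence $t_m\to m/4$ and $\widehat\Delta_m\to1/4$ almost surely.

Feasible step functions are nondecreasing, so $\tilde u(y)\le c_4^+/(t_4-t_3)$ for $0<y<t_3$. Suppose that $c_4^+\le0.3$ for large $N$. Then, almost surely for large $N$, either $\mathscr Q$ is empty or

$$u(y)\le\frac{0.3}{t_4-t_3}+0.02<1.3\le q(y)\qquad\text{for all }y\in[0.65,0.7].$$

The coverage therefore tends to zero.

Given the data, each $\tilde\Delta_m$ has a beta law with mean within $1/N$ of $1/4$ and variance at most $1/(4N)$. By Chebyshev's inequality, $c^\pm=1/4\pm N^{-1/4}$ meets the bootstrap requirement for large $N$. This pair has $c^+\le0.3$ eventually, so it fails to give coverage, as does every pair nested inside it. The same example shows that $R$ cannot be dropped from (1), since without it $\widehat\Delta_4+\delta\to0.29$.

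**The sample size must depend on $L$.** Take $\tilde q\equiv1$, $\mathcal U=1$, $M=2$ and $h=1$, and let $\mathcal K$ be uniform on $[-\tau,\tau]$ with $0<\tau<1$. Assumption 2 holds for every $L>0$, and we choose $L=1/N$. With $\ell=\log(6/\alpha_1)$, we have $R=0$ and $\delta=2\sqrt{2\ell/N}+2/N$. Use the bounds $c_m^\pm=\widehat\Delta_m\pm\delta$.

The only step density bounded by one is the constant function. So $\mathscr Q$ is empty unless $|t_2-t_1-\widehat\Delta_2|\le\delta$. Up to errors of order $1/N$ in probability, $t_2$ equals $1$, $\widehat\Delta_2$ equals $1/2$, and $t_1$ is the median of the outcomes with positive weight. These outcomes are independent and uniform, and their number divided by $N$ tends to $\tau$. By the central limit theorem for the sample median, $2\sqrt{\tau N}\,(t_1-1/2)$ converges in law to a standard normal variable $Z$.

The limit superior of the coverage is thus at most $\mathbb P(|Z|\le4\sqrt{2\tau\ell})$, which is below $1-\alpha$ for small $\tau$. No sample size therefore works for all $L$. The bound in Equation 88 of the DR-BED paper, which does not involve $L$, fails in this example. Its derivation uses $\kappa(0)\le1$, which Assumption 1 does not imply.
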